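# Density Estimation Beyond Forests: The Price of Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study density estimation in high dimensions using pairwise graphical models whose graphs may contain cycles. The true density need not follow such a model, and only its bivariate marginals are assumed to be smooth. The competing models have arbitrary bounded potentials. For graphs of bounded degree, we prove that the minimax excess risk per edge is $n^{-\beta/(\beta+1)}$, the rate for one bivariate density of smoothness $\beta$. For arbitrary graphs, we prove an oracle inequality with rate $n^{-\beta/(\beta+2)}$ per edge, the rate for a four-dimensional density. Our main result is that this doubling of the effective dimension can be unavoidable. The slower rate is minimax optimal for $\beta>4$, and optimal up to logarithmic factors for $\beta=4$. The bivariate rate is unattainable for every $\beta>1$. For lattices and graphs with small components, we also give conditions under which the bound on the potentials can be dropped.

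## 1. Introduction

A forest structured density is an explicit function of its univariate and bivariate marginals (Chow and Liu, 1968). Liu et al. (2011) used this fact to obtain a guarantee for high dimensional density estimation that assumes nothing about the joint density beyond its bivariate marginals. If these are bounded away from zero and infinity and have Hölder smoothness $\beta$, their estimator approaches the log-likelihood risk of the best forest at rate $n^{-\beta/(2\beta+2)}$ per edge, up to logarithmic factors. They exclude cycles because a graph with cycles can call for marginals of many variables, which brings back the curse of dimensionality.

In this paper we ask what cycles actually cost under the same assumptions. We replace forests by the family $\mathcal Q_k$ of all densities

$$
q(x)\ \propto\ \exp\Big(\sum_{(i,j)\in E}\theta_{ij}(x_i,x_j)\Big),\tag{1.1}
$$

where $E$ is any graph with at most $k$ edges on the $d$ variables, and the potentials $\theta_{ij}$ are measurable and bounded by a constant. This family has infinite metric entropy. Its best member has no closed form, and is not assumed to be smooth.

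We construct an estimator $\hat q$ that satisfies

$$
\mathbb E R(\hat q)-\inf_{q\in\mathcal Q_k}R(q)\ \le\ Ck\Big(n^{-\beta/(\beta+2)}+\frac{\log d}{n}\Big),\tag{1.2}
$$

where $R$ is the expected negative log-likelihood. Thus no pattern of cycles brings back the curse of dimensionality. If the degrees are bounded, the exponent improves to $\beta/(\beta+1)$, which is optimal even for a matching. In that case cycles are free.

The Kullback-Leibler rate for a smooth positive density of $s$ variables is $n^{-2\beta/(2\beta+s)}$. The two exponents therefore correspond to $s=2$ and $s=4$. Since the risk of a pairwise model depends only on bivariate marginals, one would expect the larger value to be an artifact of the proof. Our main theorem shows otherwise. For $\beta>4$, no estimator improves on the rate $n^{-\beta/(\beta+2)}$ in (1.2), even when every bivariate marginal is close to uniform. For $1<\beta\le4$ we prove a lower bound corresponding to $s=6\beta/(\beta+2)$, up to logarithmic factors. At the customary value $\beta=2$, pairwise models are thus at least as hard as trivariate densities. The exact exponent for arbitrary graphs and $\beta<4$ remains open.

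Earlier work on nonparametric models with cycles imposes smoothness on the joint density or on the potentials. Stone (1994) treats log-density models of low interaction order in fixed dimension. He allows misspecification, but assumes that the best approximation is smooth. Janofsky (2015) and Fan et al. (2026) analyze correctly specified pairwise models with smooth potentials. Vandermeulen, Tai and Aragam (2024) show that, for positive Lipschitz densities that are Markov to a fixed graph, the effective dimension is the largest clique size. For trees, see also Györfi, Kontorovich and Weiss (2021) and, in the discrete case, Bhattacharyya et al. (2020). We know of no earlier minimax result for graphs with cycles that assumes only marginal smoothness.

The exponent in (1.2) also occurs in sequential probability assignment (Bilodeau, Foster and Roy, 2020), where it is caused by probabilities near zero. Here the functions being estimated are bounded away from zero. The slow rate comes instead from cancellation among potentials around short cycles.

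Our results concern statistical limits. Unlike the forest estimator, our estimator is a mixture of graphical models and is not computationally efficient.

Section 2 fixes notation, and Section 3 describes the estimator. Section 4 gives the upper and lower bounds. Section 5 removes the bound on the potentials for graphs of restricted growth. Proofs are collected in Appendix A.

## 2. Preliminaries and Notation

Let $X^{(1)},\dots,X^{(n)}$ be independent draws from a density $p$ on $[0,1]^d$. For an edge $e=(i,j)$, we write $x_e=(x_i,x_j)$ and let $p_e$ be the corresponding marginal. The risk of a density $q$ is $R_p(q)=-\mathbb E_p\log q(X)$, taken to be $+\infty$ if undefined. We omit the subscript when it is clear. The Kullback-Leibler divergence is $D(\cdot\,\|\,\cdot)$.

For potentials $\theta=(\theta_e)_{e\in E}$, let $q_\theta$ be the density (1.1). Fix $M>0$ and define

$$
\mathcal Q(E)=\{q_\theta:\ \|\theta_e\|_\infty\le M\text{ for all }e\in E\}.
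$$

Univariate potentials are absorbed into incident edges, and isolated variables are uniform. Let $\mathcal Q_k$ be the union of the $\mathcal Q(E)$ over graphs with at most $k$ edges. Let $\mathcal Q_{k,\Delta}$ be the union over those that also have maximum degree at most $\Delta$.

Let $\ell$ be the largest integer smaller than $\beta$. The Hölder norm $\|f\|_\beta$ is the maximum of the sup-norms of the derivatives of order at most $\ell$ and the $(\beta-\ell)$-Hölder constants of those of order $\ell$.

A matching is *induced* if no edge of the graph joins two of its pairs. By greedy coloring, the edges of a graph of maximum degree $\Delta$ can be partitioned into at most $2\Delta^2$ induced matchings.

We use two known results. The first is due to Kolmogorov and Tikhomirov (1961).

**Proposition 2.1.** *For $0<\rho\le1$, a ball of radius $L$ in the norm $\|\cdot\|_\beta$ on $[0,1]^2$ can be partitioned into at most $\exp(C\rho^{-2/\beta})$ sets of sup-norm diameter at most $\rho$, where $C=C(\beta,L)$.*

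The second concerns the progressive mixture rule (Barron, 1987; Yang, 2000; Catoni, 2004). Given a finite set $\mathcal N$ of densities with bounded logarithms, put

$$
\hat q=\frac1{n+1}\sum_{t=0}^n\hat q_t,\qquad
\hat q_t(x)=\frac{\sum_{q\in\mathcal N}q(x)\prod_{s\le t}q(X^{(s)})}{\sum_{q\in\mathcal N}\prod_{s\le t}q(X^{(s)})}.\tag{2.1}
$$

**Proposition 2.2.** *For every $p$,*

$$
\mathbb ER(\hat q)\le\min_{q\in\mathcal N}R(q)+\frac{\log|\mathcal N|}{n+1}.
$$

Indeed, $\prod_{t=0}^n\hat q_t(X^{(t+1)})$ telescopes to the average over $\mathcal N$ of the likelihood of $n+1$ observations, and $R$ is convex.

## 3. Density Estimation For Graphs With Cycles

The potentials cannot be covered by a finite set, so we cover the marginals instead. Let $\mathcal P_d$ be the class of densities defined in Section 4.1. Fix an accuracy $\rho\in(0,1]$ and a family of graphs with at most $k$ edges.

### 3.1 Step 1: Fitting candidate marginals

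Partition the Hölder ball containing the bivariate marginals as in Proposition 2.1. For each graph $E$ in the family, call two members of $\mathcal P_d$ equivalent if, for every $e\in E$, their marginals on $e$ lie in the same part. Choose one representative $p'$ from each equivalence class, and let

$$
q_{E,p'}\in\mathop{\rm arg\,min}_{q\in\mathcal Q(E)}R_{p'}(q).\tag{3.1}
$$

A minimizer exists because $\theta\mapsto R_{p'}(q_\theta)$ is convex and continuous on a closed, bounded, convex subset of $L_2$.

Let $\mathcal N$ be the set of these densities. There are at most $d^{2k}$ graphs, so

$$
\log|\mathcal N|\le Ck\rho^{-2/\beta}+2k\log d.\tag{3.2}
$$

### 3.2 Step 2: Combining the fits

The estimator $\hat q$ is the progressive mixture (2.1) over $\mathcal N$.

## 4. Statistical Properties

Throughout, $c$ and $C$ denote positive constants whose values may change between occurrences. They may depend on $\beta,L,c_1,c_2,M$, and on $\Delta$ when a degree bound is imposed. They never depend on $n$, $k$ or $d$.

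### 4.1 Assumptions on the density

Fix $\beta,L>0$ and $0<c_1<1<c_2$. We use the conditions of Liu et al. (2011), stated with the global Hölder norm.

**Assumption 4.1.** For every pair $e=(i,j)$ with $i<j$,

- (D1) $\|p_e-1\|_\beta\le L$;
- (D2) $c_1\le p_e\le c_2$.

Let $\mathcal P_d$ be the class of such densities. If $k\ge d-1$ and $M\ge\log(c_2/c_1)$, then $\mathcal Q_k$ contains the best forest approximation of each $p\in\mathcal P_d$. This follows by writing that approximation as a product of conditional densities along a spanning tree.

The minimax excess risk relative to a family $\mathcal Q$ is

$$
\mathcal R_n(\mathcal Q)=\inf_{\hat q}\ \sup_{p\in\mathcal P_d}\Big\{\mathbb ER_p(\hat q)-\inf_{q\in\mathcal Q}R_p(q)\Big\},
$$

where $\hat q$ ranges over all density estimators.

### 4.2 Risk consistency

The following lemma shows that the fit (3.1) is stable under changes of the marginals.

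**Lemma 4.1.** *Let $p,p'\in\mathcal P_d$, and let $\mathcal E=R_p(q_{E,p'})-\inf_{q\in\mathcal Q(E)}R_p(q)$.*

*(a) For every graph, $\mathcal E\le2M\sum_{e\in E}\|p_e-p'_e\|_1$.*

*(b) If the maximum degree is at most $\Delta$, then $\mathcal E\le C\sum_{e\in E}\|p_e-p'_e\|_2^2$.*

Part (a) is a version of a standard bound in maximum entropy estimation (Dudík, Phillips and Schapire, 2007). Part (b) requires no decay of correlations. The two parts lead to two different rates.

**Theorem 4.1 (Bounded degree).** *Let $\beta>0$ and $\Delta\ge1$. Use the graphs of degree at most $\Delta$ in Section 3, with $\rho=n^{-\beta/(2\beta+2)}$. Then for all $p\in\mathcal P_d$,*

$$
\mathbb ER(\hat q)-\inf_{q\in\mathcal Q_{k,\Delta}}R(q)\le Ck\Big(n^{-\beta/(\beta+1)}+\frac{\log d}n\Big).
$$

*Conversely, $\mathcal R_n(\mathcal Q_{k,\Delta})\ge ck\,n^{-\beta/(\beta+1)}$ whenever $2\le k\le d$.*

**Theorem 4.2 (Arbitrary graphs).** *Let $\beta>0$. Use all graphs with at most $k$ edges in Section 3, with $\rho=n^{-\beta/(\beta+2)}$. Then (1.2) holds for all $p\in\mathcal P_d$.*

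### 4.3 The price of cycles

We now state the main result.

**Theorem 4.3 (Lower bound).** *For all sufficiently large $n$ and all $n^{13}\le k\le d$,*

$$
\mathcal R_n(\mathcal Q_k)\ \ge\
\begin{cases}
ck\,n^{-\beta/(\beta+2)}&\text{if }\beta>4,\\[3pt]
ck\,n^{-(\beta+2)/(\beta+5)}(\log n)^{-2}&\text{if }1<\beta\le4.
\end{cases}
$$

*The bound holds even when the infimum over $\mathcal Q_k$ is restricted to $\mathcal Q(E)$ for one suitably chosen graph $E$, known to the estimator.*

The two exponents agree at $\beta=4$. Also, $(\beta+2)/(\beta+5)<\beta/(\beta+1)$ exactly when $\beta>1$. The theorem concerns the excess risk per edge in large models, and so limits every oracle inequality of the form (1.2). We have not tried to minimize the power $13$.

**Corollary 4.1.** *Let $\beta>4$, $n^{13}\le k\le d$ and $\log d\le n^{1/(\beta+1)}$. For each fixed $\Delta\ge1$, as $n\to\infty$,*

$$
\mathcal R_n(\mathcal Q_{k,\Delta})\asymp k\,n^{-\frac{2\beta}{2\beta+2}},\qquad
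\mathcal R_n(\mathcal Q_k)\asymp k\,n^{-\frac{2\beta}{2\beta+4}}.
$$

*For $\beta=4$ the same holds up to a factor $(\log n)^2$.*

We describe the construction informally; the proof is in Appendix A.4. Work modulo 1, and tie a variable $y$ to $m$ pairs of variables by weak constraints $y\approx u_a+v_a$. Together the constraints confine $y-u_a-v_a$ to the scale $m^{-1/2}$. Nevertheless, any two of these variables can be independent. For a smooth function $G$, consider

$$
\Psi(u,v,y)=\partial_1G(u,y-u)-\partial_2G(y-v,v)+(\partial_2-\partial_1)G(u,v).\tag{4.1}
$$

This is a sum of three pairwise potentials around a triangle, and it vanishes to second order on the surface $y=u+v$. Large oscillating potentials can therefore nearly cancel, leaving only a small change in the conditional variance of $y$.

Suppose that the potentials oscillate at frequency $N$ and that the relative change in variance is $\varepsilon$. The potentials then have size $\varepsilon\sqrt m/N^2$, while the bivariate marginals move by only $\varepsilon N^2/m^{3/2}$. The oracle gains the product of these two numbers per edge. Making the first of order $1$ and the second of order $N^{-\beta}$ attains the order of the bound in Lemma 4.1(a). It also forces $\varepsilon\asymp N^{(4-\beta)/4}$, which is the source of the threshold $\beta=4$.

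## 5. Graphs Of Restricted Growth

Liu et al. (2011) also cluster the variables into small trees. We now allow cycles within the clusters, with no bound on the potentials. The result covers lattices as well.

**Definition 5.1.** A graph has *growth at most $\gamma$* if every ball of radius $r$ contains at most $(r+1)^\gamma$ vertices.

A graph with at most $t$ edges in each component has growth at most $\log_2(t+1)$. A subgraph of $\mathbb Z^s$ has growth at most $2s$. We need one further condition, which involves no smoothness.

**Assumption 5.1.** The density $p$ is positive, and $c_1\le p(x_i\mid x_j,\ j\ne i)\le c_2$ for every $i$.

**Theorem 5.1.** *There is a constant $M=M(c_1,c_2,\gamma)$ with the following property. If $p\in\mathcal P_d$ satisfies Assumption 5.1 and $E$ has growth at most $\gamma$, then the infimum of $R(q_\theta)$ over all densities (1.1) on $E$ with integrable potentials equals its infimum over $\mathcal Q(E)$.*

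*Consequently, with this $M$ and $\Delta=\lceil2^\gamma\rceil$, the upper bound of Theorem 4.1 holds relative to all such densities, on all graphs with at most $k$ edges and growth at most $\gamma$.*

The rate in $n$ is again optimal, since the densities used for the lower bound in Theorem 4.1 satisfy Assumption 5.1.

## 6. Conclusion

Smoothness of the bivariate marginals is enough to compete with bounded pairwise models on any graph. The effective dimension is two when the degrees are bounded and is never more than four. It equals four for arbitrary graphs when $\beta\ge4$.

Two questions remain. The first is the exponent for arbitrary graphs when $\beta<4$; at $\beta=2$ our bounds place it between $1/2$ and $4/7$. The second is which families of graphs with cycles admit these rates in polynomial time.

## Appendix A. Proofs

### A.1 Proof of Lemma 4.1

Write $q_{E,p'}=q_{\theta'}$. Take any $q_\theta\in\mathcal Q(E)$, and put $\Phi=\sum_e(\theta_e-\theta'_e)$ and $q^t=q_{\theta'+t(\theta-\theta')}$. By optimality, the function $t\mapsto R_{p'}(q^t)$ has nonnegative derivative at $0$. Its second derivative is $\mathrm{Var}_{q^t}\Phi$. Hence

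$$
R_p(q_{\theta'})-R_p(q_\theta)\le(\mathbb E_p-\mathbb E_{p'})\Phi-\int_0^1(1-t)\,\mathrm{Var}_{q^t}\Phi\,dt.\tag{A.1}
$$

Dropping the integral proves (a).

For (b), take the orthogonal decomposition $\Phi=\text{const}+\sum_i\phi_i+\sum_{e\in E}\phi_e$, in which each term integrates to zero in each of its arguments. For $e=(i,j)$, let

$$
\sigma_e^2=\|\phi_e\|_2^2+\|\phi_i\|_2^2+\|\phi_j\|_2^2.
$$

Assigning each nonzero $\phi_i$ to one incident edge gives

$$
(\mathbb E_p-\mathbb E_{p'})\Phi\le\sum_e\sigma_e\|p_e-p'_e\|_2.\tag{A.2}
$$

Let $q\in\mathcal Q(E)$, and let $\mathcal M$ be an induced matching. Given the variables outside $\mathcal M$, its pairs are independent under $q$, and each term of $\Phi$ involves at most one pair. Thus

$$
\mathrm{Var}_q\Phi\ge\sum_{e\in\mathcal M}\mathbb E_q\mathrm{Var}_q(\Phi\mid X_{-e}),
$$

where $X_{-e}$ denotes the variables outside $e$.

Under $q$, any set of at most $2\Delta$ variables has conditional density at least $\exp(-4\Delta^2M)$ given the rest. The inner variance is therefore at least $c$ times the variance computed with $X_e$ uniform. The latter depends only on the neighbors of $e$, whose joint density is also at least $c$. So each summand is at least $c\sigma_e^2$.

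Summing over a partition into induced matchings gives $\mathrm{Var}_q\Phi\ge c\sum_e\sigma_e^2$. Substituting this and (A.2) into (A.1), and maximizing over each $\sigma_e$, proves (b). ∎

### A.2 Proof of the Upper Bounds in Theorems 4.1 and 4.2

For each graph $E$ in the family, the representative $p'$ of $p$ satisfies $\|p_e-p'_e\|_\infty\le\rho$ on every edge. By Lemma 4.1, Proposition 2.2 and (3.2), the excess risk is at most

$$
Ck\Big(\rho^b+\frac{\rho^{-2/\beta}+\log d}{n}\Big),
$$

with $b=2$ for bounded degree and $b=1$ in general. The stated choices of $\rho$ give the two bounds. ∎

### A.3 Proof of the Lower Bound in Theorem 4.1

Both lower bounds use the following form of Assouad's argument (see Tsybakov, 2009).

**Lemma A.1.** *Suppose the law of the data is indexed by independent uniform signs. Suppose that changing any one sign gives a Kullback-Leibler divergence of at most $\tau$. Then the posterior mean $\bar\omega$ of each sign satisfies $\mathbb E\bar\omega^2\le\tau$.*

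*Proof.* By Jensen's inequality we may reveal the other signs. If $P_\pm$ are the two remaining densities, then

$$
\mathbb E\bar\omega^2=\int\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\int\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le D(P_+\|P_-).\qquad∎
$$

Identify $[0,1)$ with the circle, and let $|t|$ denote distance to the nearest integer. Put $\mathcal D=\frac12\partial_1\partial_2(\partial_2-\partial_1)$. Fix a smooth function $G_0$, compactly supported in $(0,1)^2$, with $\|\mathcal DG_0\|_2=1$.

Divide the unit square into $N^2$ equal square cells $Q$, with lower left corners $z_Q$. Given signs $\omega_Q$, define

$$
G(z)=N^{-3}\omega_Q\,G_0\big(N(z-z_Q)\big)\quad(z\in Q),\qquad g=\mathcal DG.\tag{A.3}
$$

The derivatives of $G$ of order $l$ are $O(N^{l-3})$, and $\|g\|_2=1$. The function $g$ integrates to zero in each argument. Moreover,

$$
\int_0^1g(u+z,v-z)\,dz=0\quad\text{for all }u,v.\tag{A.4}
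$$

Let $\bar g$ denote $g$ with the signs replaced by their posterior means. It also satisfies (A.4).

Now take $N=\lceil n^{1/(2\beta+2)}\rceil$. Give each of $\lfloor k/2\rfloor$ independent pairs of variables the density $1+\delta N^{-\beta}g$, with its own signs, and make the other variables independent and uniform. For a small constant $\delta$, the joint density belongs to $\mathcal P_d\cap\mathcal Q_{k,1}$. Lemma A.1 applies with $\tau\le Cn\delta^2N^{-2\beta-2}\le1/2$.

The Bayes estimator is the product of the densities $1+\delta N^{-\beta}\bar g$. All these bivariate densities lie between $1/2$ and $3/2$. Each pair therefore contributes at least $c\delta^2N^{-2\beta}\,\mathbb E\|g-\bar g\|_2^2\ge c\delta^2N^{-2\beta}/2$ to the Bayes excess risk. ∎

### A.4 Proof of Theorem 4.3

#### A.4.1 Parameters

We use three small constants $\alpha,\kappa,\delta\in(0,1/2)$, chosen in this order. The constants $c,C$ may depend on $\alpha$, but not on $\kappa$ or $\delta$. Set

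$$
\begin{array}{llll}
N=\lceil n^{1/(\beta+2)}\rceil,&m=\lceil N^{(\beta+4)/2}\rceil,&\varepsilon=\delta N^2/\sqrt m&\text{if }\beta>4,\\[3pt]
N=\lceil n^{3/(2\beta+10)}\rceil,&m=\lceil N^{2(\beta+2)/3}\rceil,&\varepsilon=\delta/\log N&\text{if }1<\beta\le4.
\end{array}
$$

In both cases, for large $n$,

$$
\varepsilon N^{\beta+2}\le\delta m^{3/2},\qquad\varepsilon\sqrt m\le N^2,\qquad n\varepsilon^2\le\delta^2mN^2.\tag{A.5}
$$

We also have

$$
N^2=o(m),\qquad m=O(n^{2/3}),\qquad\max(1/m,\ m/n)\le\varepsilon^2\le(\log N)^{-2}.\tag{A.6}
$$

The claimed lower bound has the order of $k\varepsilon^2/m$.

By Bertrand's postulate there is a prime $P$ with $k/16\le6mP^4\le k$. Since $k\ge n^{13}$, we have $P\ge n^3$ for large $n$.

A quantity is called *negligible* if it is $O(N^{-A})$ for every $A$, uniformly in $k$, $d$ and the signs. By (A.6), $\exp(-c/\varepsilon^2)$ is negligible.

Let $h(t)=1+\alpha\cos2\pi t$ and $\psi(t)=1+\frac{\alpha^3}4\cos2\pi t$. The only solutions of $n_1+2n_2+3n_3=0$ in $\{0,\pm1\}^3$ are $0$ and $\pm(1,1,-1)$. Expanding the cosines therefore shows that

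$$
\Gamma(w\mid u,v,y)=\frac{h(u+w)\,h(v+2w)\,h(y+3w)}{\psi(y-u-v)}\tag{A.7}
$$

is a probability density in $w$. This is a smooth version of the familiar use of an auxiliary variable to make a factor pairwise (Wainwright and Jordan, 2008).

On $[-\frac12,\frac12]$, define

$$
\zeta=\int\psi^m,\qquad f=\frac{\psi^m}{\zeta},\qquad\varphi=f-\frac{\psi^{2m}}{\int\psi^{2m}}.
$$

The function $\varphi$ is even and has integral zero. Laplace's method gives, for each fixed $l$,

$$
\zeta\asymp\frac{\psi(0)^m}{\sqrt m},\qquad|\varphi|\le Cf,\qquad\int|\xi|^lf\le Cm^{-l/2},\qquad\int\xi^2\varphi\ge\frac cm.\tag{A.8}
$$

The last inequality holds because doubling $m$ asymptotically halves the variance.

Choose a constant $t_0>0$ with $2t_0|\varphi|\le f/2$. Fix a smooth odd function $\chi$ with bounded derivatives, such that $|\chi|\le2t_0$ and $\chi(t)=t$ on $[-t_0,t_0]$.

#### A.4.2 The densities

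Let $\mathcal A=\{1,\dots,m\}\times\mathbb F_P$. Match the $P^4$ pairs $o=(r,s)\in\{1,\dots,P^2\}^2$ bijectively with the polynomials over $\mathbb F_P$ of degree at most three. Let $S_o\subset\mathcal A$ be the graph over $\{1,\dots,m\}$ of the polynomial matched with $o$. Then

$$
|S_o|=m,\qquad|S_o\cap S_{o'}|\le3\quad(o\ne o').\tag{A.9}
$$

For each $o$ and $a\in S_o$, take a separate array of $N^2$ signs. Define $G_{o,a}$, $g_{o,a}$ and $\Psi_{o,a}$ from it by (A.3) and (4.1). Let $\omega$ denote all the signs.

To draw from the density $p_\omega$, first draw latent variables $\Lambda=(U_r,V_s,Z_a)$, indexed by $r,s\le P^2$ and $a\in\mathcal A$, independently and uniformly on the circle. For $o=(r,s)$, put

$$
\eta_o=\frac{\varepsilon}{\sqrt m}\sum_{a\in S_o}g_{o,a}(U_r+Z_a,\ V_s-Z_a).
$$

The observed variables are of three kinds.

1. The $2mP^3$ *inputs* $u_{a,r}$ and $v_{a,s}$ are $U_r+Z_a$ and $V_s-Z_a$, respectively, plus independent noises uniform on $[-m^{-3},m^{-3}]$.
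2. The $P^4$ *outputs* are $y_o=U_r+V_s+\xi_o$. Given $\Lambda$ and the inputs, the $\xi_o$ are independent, with densities $f+\chi(\eta_o)\varphi$.
3. The $mP^4$ *auxiliary variables* $w_{o,a}$, for $a\in S_o$, are conditionally independent given all the preceding variables, with densities $\Gamma(\cdot\mid u_{a,r},v_{a,s},y_o)$.

There are at most $k\le d$ of these variables. The remaining coordinates are independent and uniform.

By (A.4) and Hoeffding's inequality, $\mathbb P(|\eta_o|\ge t_0)$ is negligible for every $\omega$.

**Lemma A.2.** *If $\alpha$ and then $\delta$ are small enough, and $n$ is large, then $p_\omega\in\mathcal P_d$ for every $\omega$.*

*Proof.* Write each input or output as $X_j=\lambda_j(\Lambda)+\xi_j$. Here $\lambda_j$ is a signed sum of two coordinates of $\Lambda$, and different indices $j$ use different pairs of coordinates. Let $p_0$ be the law obtained by setting $\chi=0$.

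Take sets $J\subset I$ of these indices, with $1\le|J|\le2$ and $|I|\le4$. Let $b(X_I)$ be a smooth periodic function whose derivatives of each fixed order are $O(1)$. Let $\nu(t)$ be the density of the measure $\mathbb E[b(X_I);\,X_J\in dt]$ under $p_\omega$, and let $\nu_0(t)$ be the corresponding density under $p_0$. We claim that, for each fixed $l\ge0$, the derivatives of order $l$ satisfy

$$
|\partial^l(\nu-\nu_0)|\le C\delta N^{l-\beta}.\tag{A.10}
$$

For each $j\in J$, select a coordinate of $\Lambda$ that occurs in $\lambda_j$ and in no other form indexed by $J$. Then $\lambda_J(\Lambda)$ is uniform and independent of the unselected coordinates. Conditioning on $\lambda_J(\Lambda)=t$ expresses the selected coordinates as linear functions of $t$ and the unselected ones, with coefficients $0,\pm1$.

Expanding the product of the noise densities gives

$$
\nu(t)-\nu_0(t)=\sum_O\int F_O(t-\xi_J,\xi_I)\prod_{o\in O}\varphi(\xi_o)\,d\xi_o\prod_{j\in I\setminus O}p_0(d\xi_j).\tag{A.11}
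$$

The sum is over nonempty sets $O$ of outputs in $I$, and

$$
F_O(t,\xi_I)=\mathbb E\Big[b\big(\lambda_I(\Lambda)+\xi_I\big)\prod_{o\in O}\chi(\eta_o)\ \Big|\ \lambda_J(\Lambda)=t\Big].
$$

Call the term of $\eta_o$ with index $a$ *private* if $Z_a$ occurs neither in $\lambda_I$ nor in any other $\eta_{o'}$ with $o'\in O$. By (A.9), all but $O(1)$ terms are private. Given the remaining coordinates, the private terms are independent and bounded by $C\varepsilon/\sqrt m$. They are centered by (A.4).

Thus $|\eta_o|\ge t_0$ has negligible conditional probability, uniformly in $t$. Derivatives of the integrand of any fixed order are polynomially bounded in $N$. Replacing each $\chi(\eta_o)$ by $\eta_o$ therefore changes $F_O$ and these derivatives negligibly.

After this replacement the private terms integrate to zero, and only $O(1)$ terms remain. Consequently,

$$
|\partial^lF_O|\le C\varepsilon m^{-1/2}N^l.
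$$

Differentiate (A.11) $l$ times in $t$, and apply Taylor's formula in one variable $\xi_o$ with $o\in O$. The constant and linear terms vanish against $\varphi$, and $\int\xi^2|\varphi|\le C/m$. This gives the bound $C\varepsilon m^{-3/2}N^{l+2}$, and (A.10) follows from (A.5). Using (A.10) for $l\le\ell+1$, and separating distances above and below $1/N$, gives $\|\nu-\nu_0\|_\beta\le C\delta$.

We now check each kind of pair.

- For two variables that are inputs or outputs, take $I=J$ and $b=1$. Then $\nu_0=1$.
- For an auxiliary variable $w$ and an input or output $X_j$, take $J=\{j\}$. Apply (A.10) with $b=\Gamma(w\mid\cdot)$ and with its derivatives in $w$. The derivatives of $\Gamma-1$ of each fixed order are $O(\alpha)$, with constants independent of $\alpha$. By the linear substitution above, the same is true of $\nu_0-1$ as a function of $(w,t)$.
- Two auxiliary variables have joint density $\mathbb E[\Gamma(w\mid\cdot)\Gamma(w'\mid\cdot)]$, which is $1+O(\alpha)$ in Hölder norm.

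Pairs involving an extra uniform coordinate follow by marginalization. Thus $\|p_e-1\|_\beta\le O(\alpha)+C\delta$ for every bivariate marginal $p_e$ of $p_\omega$. This gives (D1) and (D2). ∎

#### A.4.3 The risk of the oracle

From now on the signs are independent and uniform, and $\mathbb E$ includes the average over them. Define the reference value

$$
H_0=-P^4\int f\log f\ -\ \mathbb E\sum_o\sum_{a\in S_o}\log\Gamma(w_{o,a}\mid u_{a,r},v_{a,s},y_o).
$$

**Lemma A.3.** *For small $\kappa$ there are densities $q_\omega\in\mathcal Q_k$, all on the same graph, such that*

$$
\mathbb ER_{p_\omega}(q_\omega)\le H_0-P^4\varepsilon^2\big(c\kappa-C\kappa^2-o(1)\big).
$$

*Proof.* Put $B=\kappa\varepsilon\sqrt m$, and define

$$
q_\omega\propto\prod_o\prod_{a\in S_o}h(u_{a,r}+w_{o,a})\,h(v_{a,s}+2w_{o,a})\,h(y_o+3w_{o,a})\,e^{B\Psi_{o,a}(u_{a,r},v_{a,s},y_o)}.
$$

This is a pairwise density with $6mP^4\le k$ edges. Its potentials are bounded by $2\alpha$ or by $CB/N^2\le C\kappa$, and hence by $M$ for small $\alpha$ and $\kappa$.

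With $\xi=y-u-v\in[-\frac12,\frac12]$, formula (4.1) reads

$$
\Psi=\partial_1G(u,v+\xi)-\partial_2G(u+\xi,v)+(\partial_2-\partial_1)G(u,v).
$$

At $\xi=0$ this function and its first derivative in $\xi$ vanish, and its second derivative is $2g(u,v)$. Therefore

$$
|\partial_y\Psi|\le C|\xi|,\qquad|\Psi-g(u,v)\xi^2|\le CN|\xi|^3.\tag{A.12}
$$

Let $x$ denote the vector of inputs, and put

$$
A_o=\sum_{a\in S_o}\log\psi(y_o-u_{a,r}-v_{a,s}),\qquad W_o=B\sum_{a\in S_o}\Psi_{o,a},\qquad\mathcal Z_o(x)=\int e^{A_o+W_o}\,dy_o.
$$

We have $|W_o|\le Cm$. Both $A_o$ and $W_o$ are $Cm^{3/2}$-Lipschitz in the maximum norm.

By (A.7), the auxiliary variables have the same conditional law under $q_\omega$ as under $p_\omega$. Bounding the integral over $x$ in the normalizing constant by a supremum gives

$$
\mathbb ER_{p_\omega}(q_\omega)\le H_0+P^4\int f\log f-\sum_o\mathbb E(A_o+W_o)+\mathbb E\sup_x\sum_o\log\mathcal Z_o(x).\tag{A.13}
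$$

*Step 1: The expected log-potential.* Removing the input noises changes $A_o+W_o$ by $O(m^{-3/2})=o(\varepsilon^2)$, so we may remove them. Then $A_o=\log f(\xi_o)+\log\zeta$. Averaged over the signs, $\xi_o$ has density $f$, because $\chi$ is odd.

In $\mathbb EW_o$, the contribution of $f$ to the noise density vanishes by sign symmetry. In the contribution of $\chi(\eta_o)\varphi$, we may replace $\chi(\eta_o)$ by $\eta_o$ with negligible error. Products of terms with different indices $a$ then average to zero over the signs. Since $\mathbb Eg_{o,a}^2=1$, (A.8) and (A.12) bound what remains:

$$
\frac{B\varepsilon}{\sqrt m}\sum_{a\in S_o}\mathbb E\Big[g_{o,a}\int\Psi_{o,a}\,\varphi\,d\xi\Big]\ \ge\ \kappa\varepsilon^2m\Big(\frac cm-\frac{CN}{m^{3/2}}\Big).
$$

As $N^2=o(m)$, it follows that

$$
\mathbb E(A_o+W_o)\ge\int f\log f+\log\zeta+c\kappa\varepsilon^2-o(\varepsilon^2).\tag{A.14}
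$$

*Step 2: The normalizing constant for fixed inputs.* We show that, uniformly in $x$,

$$
\mathbb E\log\mathcal Z_o(x)\le\log\zeta+C\kappa^2\varepsilon^2+o(\varepsilon^2).\tag{A.15}
$$

Fix $x$ and $o$. Let $\mu_a=u_{a,r}+v_{a,s}$ and $T(y)=\sum_{a\in S_o}|y-\mu_a|^2$, and let $y_*$ minimize $T$. For a constant $c_0>0$,

$$
m|y-y_*|^2\le4T(y),\qquad e^{A_o(y)}\le\psi(0)^me^{-c_0T(y)},\qquad\int e^{A_o}\le\zeta.\tag{A.16}
$$

These follow, respectively, from the triangle inequality, the bound $\psi(t)\le\psi(0)e^{-c_0|t|^2}$, and Hölder's inequality.

Let $Y(y)=W_o(y)-W_o(y_*)$. This is a sum over $a$ of independent symmetric random variables. By (A.12), they are bounded by

$$
CB\,|y-y_*|\,\big(|y-\mu_a|+|y_*-\mu_a|\big).
$$

The squares of these bounds sum to at most $CB^2|y-y_*|^2T(y)\le C\kappa^2\varepsilon^2T(y)^2$. Hence

$$
\mathbb EY=0,\qquad\mathbb EY^2\le C\kappa^2\varepsilon^2T^2,\qquad\mathbb P(Y>c_0T/2)\le e^{-c/\varepsilon^2}.
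$$

Both $Y$ and $T$ are $Cm^{3/2}$-Lipschitz. A union bound on a grid shows that the event

$$
\mathcal B=\{Y(y)\le1+c_0T(y)/2\ \text{ for all }y\}
$$

fails with negligible probability.

On $\mathcal B$ we have $e^Y\le1+Y+2Y^2e^{c_0T/2}$, and the right side is always nonnegative. By (A.16) and (A.8),

$$
\mathbb E\Big[\mathbf 1_{\mathcal B}\int e^{A_o+Y}\Big]\le\zeta+C\kappa^2\varepsilon^2\psi(0)^m\int T^2e^{-c_0T/2}\,dy\le\zeta\,(1+C\kappa^2\varepsilon^2).
$$

The last step uses $T^2e^{-c_0T/2}\le Ce^{-c_0m|y-y_*|^2/16}$.

Since $\mathbb EW_o(y_*)=0$, we have $\mathbb E\log(\mathcal Z_o/\zeta)=\mathbb E\log(\zeta^{-1}\int e^{A_o+Y})$. On $\mathcal B$ apply $\log t\le t-1$. Off $\mathcal B$ the logarithm is at most $Cm$. This proves (A.15).

*Step 3: The supremum over inputs.* For fixed $x$, the $P^4$ variables $\log\mathcal Z_o(x)$ are independent, and each ranges over an interval of length $Cm$. Restricting $x$ to a grid of mesh $m^{-3}$ changes each of them by $o(\varepsilon^2)$. The grid has $\exp(6mP^3\log m)$ points.

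By Hoeffding's lemma and the sub-Gaussian maximal inequality, the expected maximum over the grid of their centered sum is at most

$$
Cm\sqrt{P^4\cdot mP^3\log m}=CP^4m^{3/2}\sqrt{\frac{\log m}{P}}=o(P^4\varepsilon^2).
$$

Here we used $P\ge n^3$ and (A.6). Substituting this, (A.14) and (A.15) into (A.13) proves the lemma. ∎

#### A.4.4 The risk of an estimator

**Lemma A.4.** *Every estimator $\hat q$ based on $n$ observations from $p_\omega$ satisfies*

$$
\mathbb ER_{p_\omega}(\hat q)\ge H_0-P^4\varepsilon^2\big(C\delta^2+o(1)\big).
$$

*Proof.* Let $X$ be a fresh observation. Let $\mathcal G$ consist of the data and the latent variables of all $n+1$ observations. By Gibbs' inequality, $\mathbb ER_{p_\omega}(\hat q)$ is at least the conditional differential entropy of $X$ given $\mathcal G$. We compute this by the chain rule.

The inputs contribute $2mP^3\log(2m^{-3})$, whose absolute value is $o(P^4\varepsilon^2)$. The auxiliary variables contribute the second term of $H_0$.

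Given the latent variables, the likelihood factors over the outputs, which use disjoint sets of signs. So, given $\mathcal G$ and the fresh inputs, the fresh noises $\xi_o$ are independent. Their densities are $f+\bar\chi_o\varphi$, where $\bar\chi_o=\mathbb E[\chi(\eta_o)\mid\mathcal G]$. The entropy of such a density is

$$
-\int f\log f-\bar\chi_o\int\varphi\log f-D(f+\bar\chi_o\varphi\,\|\,f).
$$

The middle term has mean zero. By (A.8), the divergence is at most $C\bar\chi_o^2$. It remains to show that $\mathbb E\bar\chi_o^2\le C\delta^2\varepsilon^2+o(\varepsilon^2)$.

Up to an error of negligible second moment, $\bar\chi_o$ equals

$$
\bar\eta_o=\frac\varepsilon{\sqrt m}\sum_{a\in S_o}\bar g_{o,a}(U_r+Z_a,V_s-Z_a).
$$

The fresh latent variables are independent of the posterior means. By (A.4), the terms of this sum are orthogonal. Thus $\mathbb E\bar\eta_o^2$ is $\varepsilon^2$ times the average of $\mathbb E\bar\omega^2$ over the signs belonging to $o$.

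Changing one sign changes one $\eta_o$ by at most $C\varepsilon/\sqrt m$, and only on an event of probability $N^{-2}$. The noise densities are at least $f/2$, and $|\varphi|\le Cf$. Bounding divergence by $\chi^2$-distance for each observation, the divergence for $n$ observations together with their latent variables is at most $Cn\varepsilon^2/(mN^2)$. This is at most $C\delta^2$ by (A.5). Lemma A.1 completes the proof. ∎

We can now prove Theorem 4.3. By Lemmas A.2–A.4,

$$
\mathcal R_n(\mathcal Q_k)\ge P^4\varepsilon^2\big(c\kappa-C\kappa^2-C\delta^2-o(1)\big).
$$

Choose $\kappa$ and then $\delta$ so that the expression in parentheses exceeds a positive constant for large $n$. Since $P^4\ge k/(96m)$, the lower bound has the order of $k\varepsilon^2/m$. The graph of $q_\omega$ does not depend on $\omega$, which gives the last assertion of the theorem. ∎

### A.5 Proof of Theorem 5.1

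Average any integrable potentials over the cells of a dyadic grid. By Jensen's inequality, this does not increase the normalizing constant. As the grid is refined, the potentials converge in $L_1$, so their expectations under $p$ converge. It is therefore enough to bound the best piecewise constant potentials, uniformly over grids.

Fix a grid and discard the isolated vertices. Then $p$ becomes a strictly positive finite table. Its best pairwise fit $q$ exists and has the same edge marginals (Lauritzen, 1996, Chapter 4).

Let $\pi$ be the product of the univariate marginals, and take all densities and norms relative to $\pi$. The conditional density under $p$ of one variable, given any others, lies in $[1/K,K]$, where $K=c_2/c_1$. Degrees are at most $\Delta=\lceil2^\gamma\rceil$. In this proof, constants depend only on $K$ and $\gamma$. Write

$$
\log q=\text{const}+\sum_i\theta_i+\sum_{e\in E}\theta_e,
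$$

with each term centered under $\pi$ in each of its arguments.

For a set $B$ of vertices, let $\Theta_B$ be the sum of the terms involving only variables in $B$. Let $U_B$ be the sum of those involving at least one. If $z$ denotes the other variables, then $q(x_B\mid z)=e^{U_B}/\mathcal Z_B(z)$.

Jensen's inequality gives $\mathcal Z_B\ge1$. Nonnegativity of divergence gives $\mathbb E_q\log\mathcal Z_B\le\mathbb E_qU_B=\mathbb E_pU_B$. Now average $q(x_B\mid z)$ over $z\sim q$ and apply Jensen's inequality. The terms on edges leaving $B$ average to zero, so

$$
\log q(x_B)\ge\Theta_B(x_B)-\mathbb E_pU_B.\tag{A.17}
$$

*Step 1: Bounds in $L_1$.* For a set $F$ of edges, let $a(F)=\sum_{e\in F}\|\theta_e\|_1$. Let $E_B$ be the set of edges inside $B$, and $\partial B$ the set of edges leaving it. By (A.17),

$$
\log\mathbb E_\pi e^{\Theta_B}\le\mathbb E_p\Theta_B+Ka(\partial B).
$$

The Gibbs variational inequality then gives, for every law $p'$ of $x_B$,

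$$
(\mathbb E_{p'}-\mathbb E_p)\Theta_B\le D(p'\|\pi)+Ka(\partial B).\tag{A.18}
$$

Choose an induced matching $\mathcal M\subset E_B$ with $a(\mathcal M)\ge a(E_B)/(2\Delta^2)$. Let $s_e$ be the function $\mathrm{sign}\,\theta_e$, centered in both arguments. Then $|s_e|\le4$ and $\mathbb E_\pi s_e\theta_e=\|\theta_e\|_1$.

Define $p'$ by drawing the unmatched variables $z'$ of $B$ from $p$, and then drawing the matched pairs independently from the densities $p(x_e\mid z')+s_e/(4K^2)$. Among the vertex and edge marginals, only those on $\mathcal M$ change. So the left side of (A.18) equals $a(\mathcal M)/(4K^2)$. Also, $D(p'\|\pi)\le\log\max p'\le C|B|$. Hence

$$
a(E_B)\le C\big(|B|+a(\partial B)\big).
$$

Apply this to the ball of radius $r$ about any vertex, and write $a_r$ for $a(E_B)$. Since $a(\partial B)\le a_{r+1}-a_r$, we obtain

$$
a_r\le\lambda\big((r+1)^\gamma+a_{r+1}\big),\qquad\lambda=\frac C{1+C}<1.
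$$

The graph is finite, so iteration gives $a_1\le\sum_{r\ge1}\lambda^r(r+1)^\gamma\le C$. Thus $\|\theta_e\|_1\le C$ for every edge, and $\mathbb E_pU_B\le C|B|$. Taking $B=\{i\}$ in (A.17) gives $\theta_i\le C$. Since $\theta_i$ is centered, $\|\theta_i\|_1\le C$ as well.

*Step 2: Bounds on slices.* Fix $i$ and $x_i$, let $J$ be the set of neighbors of $i$, and put $B=J\cup\{i\}$. Exponentiate (A.17) and integrate over $x_J$. As $q(x_i)=1$, this gives $\log\mathbb E_\pi e^{\Theta_B(x_i,\cdot)}\le C$.

Apply the Gibbs inequality with the bounded density

$$
p(x_J\mid x_i)+\frac1{2\Delta K^\Delta}\sum_{j\in J}s_j(x_j),
$$

where $s_j$ is the centered sign of $\theta_{ij}(x_i,\cdot)$. Step 1 bounds the contribution of $\Theta_J$, and we obtain

$$
\mathbb E_p[U_{\{i\}}\mid x_i]+c\sum_{j\in J}\|\theta_{ij}(x_i,\cdot)\|_1\le C.
$$

The first term is nonnegative, because

$$
\mathbb E_p[U_{\{i\}}\mid x_i]=\mathbb E_q[U_{\{i\}}\mid x_i]\ge\mathbb E_q[\log q(x_i\mid z)\mid x_i]=D\big(q(z\mid x_i)\,\|\,q(z)\big).
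$$

Hence $\|\theta_{ij}(x_i,\cdot)\|_1\le C$. The same nonnegativity gives $\theta_i(x_i)\ge-K\sum_j\|\theta_{ij}(x_i,\cdot)\|_1\ge-C$.

*Step 3: Pointwise bounds.* For an edge $B=\{i,j\}$, inequality (A.17) and Step 2 give $\theta_{ij}\le C$. All terms are now bounded above. Since $\mathcal Z_B\ge1$,

$$
1/K\le q(x_i,x_j)\le\max_ze^{U_B}\le e^{\theta_{ij}(x_i,x_j)+C}.
$$

Thus $\theta_{ij}\ge-C$ as well.

Returning to Lebesgue measure adds univariate potentials with values in $[\log c_1,\log c_2]$. Absorbing all univariate terms into incident edges completes the proof. ∎
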